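\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\algo}{\mathrm{ALGO}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\dH}{d_{\mathrm{H}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax Regret for Markov Decision Processes\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic Markov Decision Processes (MDPs) with an unknown transition and
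adversarial rewards that are revealed after each episode. Recent algorithms reach the
leading term $\sqrt{H^3SAT}$, but their guarantees assume an oblivious adversary, carry
additive terms, and do not improve when all steps share one transition. We prove two
high-probability bounds against adaptive adversaries. For a step-dependent transition the
regret is $\tilde O(\sqrt{H^3SAT})$ with no additive term, which determines the minimax
regret up to logarithms for every $T$. For a shared transition the regret is
$\tilde O(H\sqrt{SAT}+H^2S^2A)$, whose leading term is optimal and smaller by a further
factor $\sqrt H$.
\end{abstract}

\section{Introduction}

In an adversarial MDP \citep{even2009}, an agent plays $T$ episodes of length $H$ in an
environment with $S$ states and $A$ actions. The transition stays fixed while the rewards
change arbitrarily. We treat the case of an unknown transition and full information
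feedback, introduced by \citet{neu2012}. \citet{rosenberg2019} obtained regret
$\tilde O(H^2S\sqrt{AT})$ by mirror descent, and \citet[Theorem~2]{wang2020} showed that
Follow-the-Perturbed-Leader (FPL) has the same guarantee.

Two lines of work have since removed the extra $\sqrt S$. The first uses policy optimization
and loses powers of $H$ \citep{tiapkin2025,schlisselberg2026,kulkarni2026}. The second
optimizes over occupancy measures with a corrected loss, and reaches the leading term
$\sqrt{H^3SAT}$ even under bandit feedback \citep{li2026,zhang2026}. Three gaps remain (see
Table~\ref{tab}). First, the best bounds assume that the rewards are fixed in advance; to our
knowledge, no $\sqrt S$ bound is known against an adaptive adversary. Second, they are optimal
only after a burn-in period. Third, they are proved for layered MDPs. In the model of
\citet{wang2020}, one transition is shared by all $H$ steps, and the lower bound there is only
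$\Omega(H\sqrt{SAT})$.

We address these gaps with two Follow-the-Regularized-Leader (FTRL) algorithms, both valid
against adaptive adversaries. The first uses no confidence set and is optimal for
step-dependent transitions without any burn-in (Theorem~\ref{thm:1}). The second has the optimal
leading term for a shared transition (Theorem~\ref{thm:2}). That term is smaller than the bound
of \citet{wang2020} by $H\sqrt S$, and smaller than the best previous one by $\sqrt H$. The
closest earlier work is \citet{li2026}, who add importance-weighted temporal-difference errors
to the loss of FTRL. Our algorithms use a correction of the same form. The new ingredients are
a regularizer that keeps this correction stable before the transition has been estimated, a
choice of correction that cancels its own stability cost, and a way to pool corrections
across steps.

\begin{table}[t]
\centering\small
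\begin{tabular}{lll}
\toprule
 & Regret & Adversary\\
\midrule
\citet{rosenberg2019} & $H^2S\sqrt{AT}$ & adaptive\\
\citet{wang2020}, shared transition & $H^2S\sqrt{AT}$ & oblivious\\
\citet{tiapkin2025} & $\sqrt{H^7SAT}$ & oblivious\\
\citet{schlisselberg2026} & $\sqrt{H^4SAT}+H^5S^2A$ & oblivious\\
\citet{li2026}$^\dagger$ & $\sqrt{H^3SAT}+H^6S^3A^2\max\{SA,H\}$ & oblivious\\
\citet{zhang2026}$^\dagger$ & $\sqrt{H^3SAT}+{}$lower-order terms & oblivious\\
\midrule
\textbf{Theorem~\ref{thm:1}} & $\sqrt{H^3SAT}$ & adaptive\\
\textbf{Theorem~\ref{thm:2}}, shared transition & $H\sqrt{SAT}+H^2S^2A$ & adaptive\\
\bottomrule
\end{tabular}
\caption{Regret with an unknown transition, without logarithmic factors. Bounds for layered
MDPs are converted by taking $HS$ states in total. The lower bounds are $\sqrt{H^3SAT}$ for a
step-dependent transition and $H\sqrt{SAT}$ for a shared one. Results marked $\dagger$ also
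hold under bandit feedback, which we do not treat.}
\label{tab}
\end{table}

\section{Preliminaries}

\paragraph{Markov Decision Process}
Let $\cS$ be the set of states, and write $x=(s,a)$ for a state-action pair. Each episode
starts at a fixed state $s_1$. At step $h\in[H]$ the agent draws $a_h\sim\pi_h(\cdot|s_h)$ and
observes $s_{h+1}\sim P_{h,x_h}$, where $x_h=(s_h,a_h)$. In general the unknown transition $P$
is \emph{step-dependent}. It is \emph{shared} if $P_{h,x}=P_x$ for all $h$. For rewards
$r_h(x)\in[0,1]$, the value of the policy $\pi$ is $V^\pi(r):=\E\sum_h r_h(x_h)$.

\paragraph{Adversarial MDP}
In episode $t$ the agent picks a policy $\pi_t$. The adversary then picks $r_t$, knowing $P$,
$\pi_t$ and all earlier trajectories. The agent runs $\pi_t$ and afterwards sees all of $r_t$.
We bound the random variable
\[
\Reg(T):=\opt-\algo,\qquad
\opt:=\max_\pi\sum_{t=1}^TV^\pi(r_t),\qquad \algo:=\sum_{t=1}^TV^{\pi_t}(r_t).
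\]
We write $\E_t$ for the expectation given everything up to and including the choice of $r_t$.

\paragraph{Flows}
Let $\cQ$ be the polytope of nonnegative arrays $q_h(x,y)$, $y\in\cS$, such that, with
$q_h(x):=\sum_yq_h(x,y)$,
\[
\sum_aq_1(s,a)=\I[s=s_1],\qquad \sum_aq_{h+1}(s,a)=\sum_xq_h(x,s).
\]
A flow $q\in\cQ$ is the occupancy measure of its \emph{policy} $\pi_h(a|s)\propto q_h(s,a)$
under its \emph{model} $q_h(x,\cdot)/q_h(x)$. Both are chosen arbitrarily where the normalizer
is zero. We put $\langle q,r\rangle:=\sum_{h,x}q_h(x)r_h(x)$.

\paragraph{Notations}
Fix $\delta\in(0,1)$ and let
\[
L:=\ln(8HS^2AT/\delta)\ge2,\qquad \gamma:=1/(HSAT).
\]
Let $g_{1:t}:=\sum_{\tau\le t}g_\tau$, $pf:=\sum_yp(y)f(y)$, $pf^2:=\sum_yp(y)f(y)^2$ and
$\ent(p):=\sum_yp(y)\ln p(y)$. For $z\ge0$, $|z|$ is the sum of its entries. The Bregman
divergence is $D_\psi(z',z):=\psi(z')-\psi(z)-\psi'(z;z'-z)$, where $\psi'$ is the one-sided
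directional derivative. It may equal $+\infty$, and $D_{\ent}=\KL$. The notation $O(\cdot)$ hides
absolute constants, and $\tilde O(\cdot)$ also hides powers of $L$. Within one episode we often
drop the index $t$.

\section{FTRL for Step-Dependent Transition}

Algorithm~\ref{alg:1} runs FTRL over all of $\cQ$, so it chooses a model together with a
policy. It has three components.

The first is the regularizer. We divide a flow into $HSA$ \emph{blocks}
$z_{h,x}(q):=(\gamma,q_h(x,\cdot))$. The entry $\gamma$ is indexed by a fictitious absorbing
state $\bot$ with no reward. Given a convex function $\phi$ of probability vectors, define
\begin{equation}\label{eq:psi}
\psi(z):=\phi\bigl(z/|z|\bigr)-144L^2\ln|z|.
\end{equation}
In this section $\phi=\ent$ and $\Psi(q):=\sum_{h,x}\psi(z_{h,x}(q))$. The entropy of a block
is not weighted by its mass. It therefore stabilizes the model at rarely visited pairs, while
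its range is only $\ln(S+1)$.

The second is the correction. For a function $f$ and an observed next state $s'$, let
\[
\Gamma_f(s',y):=f(s')-f(y)+f(y)^2 .
\]
If $s'$ and $y$ both follow the true transition, then $f(s')-f(y)$ has mean zero for every
$f$ fixed before $s'$ is drawn. Thus $f$ may depend on $r_t$ and on all past data, which is why
an adaptive adversary causes no difficulty. Without the square, and with $f$ a value function,
this is the temporal-difference term of \citet{li2026}.

The third is a bonus that pays for the fluctuations of the correction. If a block has masses
$m_1,m_2,\dots$ in the successive iterates, let
\begin{equation}\label{eq:bonus}
\mu_t:=\min_{\tau\le t}m_\tau,\qquad \mu_0:=\infty,\qquad b_t:=L\,(1-\mu_t/\mu_{t-1}).
\end{equation}
This device is adapted from high-probability bandit analyses \citep{lee2020,zimmert2022}.
In both of our algorithms $\gamma\le m_t\le H+\gamma$, and $\ln(1+H/\gamma)\le2L$. Since
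$1-u\le\ln(1/u)$, every block satisfies
\begin{equation}\label{eq:bsum}
\textstyle\sum_tb_t\le L(1+2L)\le3L^2 .
\end{equation}
Let $B_t$ be the sum of $b_t$ over all blocks.

\begin{algorithm}[t]
\caption{FTRL for step-dependent transition}\label{alg:1}
\begin{algorithmic}
\STATE $\eps\gets\min\{1/100,\sqrt{HSAL^3/T}\}$,\quad $\eta\gets\eps/H$
\FOR{$t=1,\dots,T$}
 \STATE $q_t\gets\argmax_{q\in\cQ}\ \langle q,g_{1:t-1}\rangle-\Psi(q)$
 \STATE Run the policy $\pi_t$ of $q_t$; observe $x_1,\dots,x_H,s_{H+1}$ and $r_t$
 \STATE $U_{H+1}\gets0$, and $U_h(\bot)\gets0$ for all $h$
 \FOR{$h=H,\dots,1$}
  \FOR{each pair $x$}
   \STATE $m\gets\gamma+q_{t,h}(x)$,\quad $p\gets z_{h,x}(q_t)/m$,\quad
          $b\gets$ the bonus \eqref{eq:bonus} of block $(h,x)$
   \STATE $\Delta\gets U_{h+1}-pU_{h+1}$,\quad $f\gets\Delta-32\Delta^2$
   \STATE $Q_h(x)\gets\eta r_{t,h}(x)+pU_{h+1}-66\,p\Delta^2$
   \STATE $g_{t,h}(x,y)\gets\eta r_{t,h}(x)+\bigl(b+\I[x_h=x]\,\Gamma_f(s_{h+1},y)\bigr)/m$
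          \ for all $y\in\cS$
  \ENDFOR
  \STATE $U_h(s)\gets\sum_a\pi_{t,h}(a|s)Q_h(s,a)$ for all $s\in\cS$
 \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $0\le U_{h+1}\le\eps$, then $66\,p\Delta^2\le66\eps\,pU_{h+1}\le pU_{h+1}$. Backward
induction therefore gives $0\le Q_h,U_h\le\eta(H-h+1)\le\eps$. In particular $|\Delta|\le\eps$
and $|f|\le1$.

\begin{theorem}\label{thm:1}
For every $T\ge1$, every step-dependent transition and every adaptive adversary,
Algorithm~\ref{alg:1} satisfies, with probability at least $1-\delta$,
\[
\Reg(T)\le500\sqrt{H^3SAT\,L^3}.
\]
\end{theorem}

The proof places the look-ahead gain
\[
\Lambda_t:=\sup_{q\in\cQ}\bigl\{\langle q,g_t\rangle-D_\Psi(q,q_t)\bigr\}
\]
between $\opt$ and $\algo$. The comparison with $\opt$ is a be-the-leader argument.

\begin{lemma}\label{lem:leader}
With probability at least $1-\delta/8$, we have $\eta\,\opt\le\sum_t\Lambda_t+300\,HSAL^3$.
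\end{lemma}

The comparison with $\algo$ needs stability. The map $z\mapsto\phi(z/|z|)$ is not convex, but
the barrier in \eqref{eq:psi} compensates for this whenever
\begin{equation}\label{eq:lip}
|\phi(p')-\phi(p)|\le6L\min\Bigl\{1,\sqrt{D_\phi(p',p)}\Bigr\}\qquad\text{for all }p,p'.
\end{equation}
The entropy on $S+1$ points satisfies \eqref{eq:lip} by Fact~\ref{fact:hel}.

\begin{lemma}\label{lem:stable}
Suppose that $\phi$ satisfies \eqref{eq:lip}. Then $D_\psi\ge0$. Moreover, let $p=z/|z|$,
$p'=z'/|z'|$, $\sigma\in[0,1]$ and $b\in[0,L]$. If a vector $G$ satisfies $(pG)^2\le\sigma$ and
$(p'-p)G\le\frac12D_\phi(p',p)+\sigma$, then
\[
\langle z'-z,\,G+b\rangle/|z|\le D_\psi(z',z)+2\sigma+b .
\]
\end{lemma}

So each step of the trajectory costs about the square of its temporal-difference error. When the
model is far from $P$, these squares may add up to $H\eps^2$, whereas we can afford only
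$O(\eps^2)$. The next lemma shows that our choice of $f$ avoids this loss for any model.

\begin{lemma}\label{lem:onestep}
In every episode, $\Lambda_t\le\eta V^{\pi_t}(r_t)+\xi_t+164\eps^2+\eps/T+2B_t$, where
\[
\xi_t:=\sum_h\bigl(U_h(s_h)-Q_h(x_h)\bigr)+\eta\Bigl(\sum_hr_{t,h}(x_h)-V^{\pi_t}(r_t)\Bigr).
\]
\end{lemma}

Here is the idea; the appendix has the full proofs. At a visited block, with
$\Gamma=\Gamma_f(s_{h+1},\cdot)$, the stability cost is
$8p\Gamma^2\le32\Delta(s_{h+1})^2+32p\Delta^2$. The first term depends on the true transition,
and the quadratic part of $f(s_{h+1})$ cancels it. What remains is a variance under the model,
which has been subtracted in $Q_h$. The result is the pointwise inequality
\begin{equation}\label{eq:key}
p\Gamma+8p\Gamma^2\le U_{h+1}(s_{h+1})-Q_h(x_h)+\eta r_{t,h}(x_h).
\end{equation}
It telescopes along the trajectory, and the law of total variance is then needed only inside
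the model. Stability costs have been put into Bellman recursions before, by \citet{luo2021} and
\citet{schlisselberg2026}, to move them from the comparator's policy to the agent's. Here they
are moved from the true transition to the model.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
If $T<10^4HSAL^3$, the bound follows from $\Reg(T)\le HT$. Otherwise $\eps=\sqrt{HSAL^3/T}$.
The sum $\sum_t\xi_t$ consists of two martingales, with $HT$ and $T$ increments of absolute
value at most $\eps$. By Azuma's inequality it is at most $3\eps\sqrt{HTL}$ with probability at
least $1-2e^{-L}\ge1-\delta/4$. Lemmas~\ref{lem:leader} and~\ref{lem:onestep} and
\eqref{eq:bsum} now give
\[
\Reg(T)\le\frac H\eps\Bigl(304\,HSAL^3+164\,\eps^2T+3\eps\sqrt{HTL}\Bigr)
\le471\sqrt{H^3SATL^3}.\qedhere
\]
\end{proof}

Suppose that $A\ge2$, that $S$ exceeds an absolute constant, and that $H$ is at least a suitable
constant times $1+\log_AS$. \citet{domingues2021} show that for $T\ge HSA$ every algorithm has
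expected regret $\Omega(\sqrt{H^3SAT})$ on some instance with a fixed reward. For $T<HSA$,
applying this to $\lceil HSA/T\rceil$ independent runs of a $T$-episode algorithm gives
$\Omega(HT)$. Hence the minimax regret is $\tilde\Theta(\min\{HT,\sqrt{H^3SAT}\})$ for every
$T$, whether the rewards are fixed, oblivious or adaptive. For fixed rewards the upper bound is
due to \citet{zhang2025}, and Theorem~\ref{thm:1} gives a different proof of it.

Each episode takes one backward pass, in time $O(HS^2A)$, and one convex program with $HS^2A$
variables, which we assume to be solved exactly. This is the kind of computation done by
\citet{rosenberg2019}, and it is more expensive than FPL.

\section{FTRL for Shared Transition}

When the transition is shared, a sample drawn at one step can correct the model at all steps. We
therefore merge the $H$ blocks of each pair, which leaves $SA$ blocks. A block may now be hit
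many times in one episode, and we use confidence sets to control this effect. Their widths enter
only the additive term of the regret.

Let $N_t(x)$ count the visits to $x$ before episode $t$, and let $n=n_t(x)$ be the largest power
of two not exceeding $\max\{1,N_t(x)\}$. Let $\hat P_x$ be the empirical law of the first $n$
successors of $x$, or the uniform law if $n=1$. The current \emph{box} of $x$ is the set of
distributions $p$ with
\[
\Bigl|\sqrt{p(y)}-\sqrt{\hat P_x(y)}\Bigr|\le\sqrt{L/n}\qquad\text{for all }y\in\cS.
\]
Let $\cP_t(x)$ be the intersection of all boxes of $x$ so far, or the current box if that
intersection is empty. Let $\cQ_t$ be the polytope of flows with
$q_h(x,\cdot)\in q_h(x)\cP_t(x)$ for all $h,x$. Define
\[
\kappa(x):=\frac{SL}{n},\qquad \nu_x(y):=\hat P_x(y)+\frac Ln,\qquad
\|u\|_x^2:=\frac1{5\kappa(x)}\sum_y\frac{u(y)^2}{\nu_x(y)} .
\]
The block of $x$ is $z_x(q):=(\gamma,(q_h(x,y))_{h,y})$, with mass $m(x):=|z_x(q)|$. We describe
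$z_x/m(x)$ by the weights $w_0(x):=\gamma/m(x)$ and $w_h(x):=q_h(x)/m(x)$, together with the
model $p_{h,x}:=q_h(x,\cdot)/q_h(x)$. If $q_h(x)=0$, then $p_{h,x}$ is any element of
$\cP_t(x)$. The regularizer $\Psi_t$ is the sum over $x$ of \eqref{eq:psi} with
\begin{equation}\label{eq:phi2}
\phi:=\ent(w(x))+\sum_{h=1}^Hw_h(x)\,\|p_{h,x}-\hat P_x\|_x^2 .
\end{equation}
For a trajectory, put $K_i:=\sum_{j\le i}\kappa(x_j)$. The correction uses only the steps in
$I:=\{i\in[H]:K_i\le1\}$. Let $I(x):=\{i\in I:x_i=x\}$.

\begin{algorithm}[t]
\caption{FTRL for shared transition}\label{alg:2}
\begin{algorithmic}
\STATE $\eps\gets\min\{1/(100H),\sqrt{SAL^3/T}\}$,\quad $\eta\gets\eps/H$
\FOR{$t=1,\dots,T$}
 \STATE $q_t\gets\argmax_{q\in\cQ_t}\ \langle q,g_{1:t-1}\rangle-\Psi_t(q)$
 \STATE Compute the masses $m(x)$, the model $p_{h,x}$ and the bonuses $b(x)$ of $q_t$
 \STATE Run the policy $\pi_t$ of $q_t$; observe $x_1,\dots,x_H,s_{H+1}$ and $r_t$
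 \STATE $U_h\gets$ the value function of $\pi_t$ at step $h$, for the model $p$ and the reward
        $\eta r_t$\ \ ($U_{H+1}=0$)
 \STATE $f_{h,x}\gets U_{h+1}-p_{h,x}U_{h+1}$ for all $h,x$
 \STATE $g_{t,h}(x,y)\gets\eta r_{t,h}(x)
        +\bigl(b(x)+\sum_{i\in I(x)}\Gamma_{f_{h,x}}(s_{i+1},y)\bigr)/m(x)$ for all $h,x,y$
 \STATE Update the counts and the boxes using all $H$ steps
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:2} we have $0\le U_h\le\eps$ and $|f_{h,x}|\le\eps$. Define $\Lambda_t$ as
before, using $\cQ_t$ and $\Psi_t$. Let $\cE_t$ be the event that each $P_x$ lies in all boxes of
$x$ formed before episode $t$.

\begin{lemma}\label{lem:leader2}
With probability at least $1-\delta/2$, the event $\cE_T$ holds and
$\eta\,\opt\le\sum_t\Lambda_t+300\,SAL^3$.
\end{lemma}

To bound $\Lambda_t$, let $R_h(x):=\sum_{i\in I(x)}f_{h,x}(s_{i+1})$ and
$\theta_h(x):=\nu_xf_{h,x}^2$. A bar denotes a sum over $h\in[H]$ with the weights of $q_t$, as in
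$\bar\theta(x):=\sum_hw_h(x)\theta_h(x)$. Set
\[
X:=\sum_x\bar R(x),\qquad W:=\sum_{h,x}w_h(x)R_h(x)^2,\qquad Z:=\sum_{i\in I}\bar\theta(x_i),
\qquad Y_t:=X+24W+30Z.
\]
Repeated visits to $x$ all push the model in the same direction. The quadratic part of
\eqref{eq:phi2} makes the cost of $k$ such visits proportional to $k^2\kappa(x)$, and this is at
most $k$ by the definition of $I$. This yields the following bound.

\begin{lemma}\label{lem:path}
In every episode, $|X|\le1/100$, $0\le24W+30Z\le1/100$, and
\[
\Lambda_t\le\eta\langle q_t,r_t\rangle+Y_t+96\eps^2+2B_t .
\]
\end{lemma}

Pooling creates a bias, because $X$ averages over steps with the model's weights $w_h(x)$
instead of using the step at which $x$ was visited. This bias nearly vanishes when the trajectory
is drawn from the model. Under the true transition it is therefore of second order, and it is
controlled by $u_t:=\E_t\min\{1,K_H\}$ rather than by $\sqrt{u_t}$.

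\begin{lemma}\label{lem:bias}
On $\cE_t$,
\[
\eta\langle q_t,r_t\rangle+\E_t[Y_t+Y_t^2]\le\eta V^{\pi_t}(r_t)+\eps/T+O(\eps^2+\eps Hu_t).
\]
\end{lemma}

A counting argument gives $\sum_tu_t=O(S^2AL^2)$, and the second result follows.

\begin{theorem}\label{thm:2}
For every $T\ge1$, every shared transition and every adaptive adversary,
Algorithm~\ref{alg:2} satisfies, with probability at least $1-\delta$,
\[
\Reg(T)=O\Bigl(H\sqrt{SAT\,L^3}+H^2S^2A\,L^3\Bigr).
\]
\end{theorem}

Under the earlier conditions on $S$, $A$ and $H$, the leading term is optimal by a standard
construction (see \citealp{domingues2021}). A tree leads to $\Theta(S)$ leaves, and each action
at a leaf moves at random to one of two absorbing states, only one of which is rewarded. This is
a bandit with $\Theta(SA)$ arms and payoffs of size $\Theta(H)$, so the regret is
$\Omega(H\sqrt{SAT})$ for $T\ge SA$ \citep{auer2002}. Theorem~\ref{thm:2} matches this up to
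logarithms once $T\ge H^2S^3A$. We do not claim that its additive term is optimal. For fixed
rewards, the additive term $\tilde O(HS^2A)$ is achievable \citep{zhang2021}.

\appendix

\section{Some Basic Facts}

\begin{fact}\label{fact:mgf}
(i) If $|Y|\le1$, then $\ln\E e^Y\le\E[Y+Y^2]$.

(ii) If $|Y_t|\le1$ and $Y_t$ is determined by the end of episode $t$, then with probability at
least $1-e^{-L}$ we have $\sum_tY_t\le\sum_t\E_t[Y_t+Y_t^2]+L$.

(iii) If $p,p'$ are distributions and $|G|\le1/2$, then $(p'-p)G\le\frac12\KL(p',p)+2pG^2$.
\end{fact}
\begin{proof}
Part (i) follows from $e^u\le1+u+u^2$ for $u\le1$. Part (ii) follows from (i) and Markov's
inequality. For (iii), apply (i) in the Gibbs inequality $2p'G\le\KL(p',p)+\ln pe^{2G}$.
\end{proof}

Let $\dH(p,p'):=\|\sqrt p-\sqrt{p'}\|_2$. We use the standard inequalities
$\frac12\|p-p'\|_1\le\dH\le\sqrt{\KL}$.

\begin{fact}\label{fact:hel}
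For distributions $p,p'$ on $d$ points, with $\dH=\dH(p,p')$:

(i) $|\ent(p')-\ent(p)|\le\min\{\ln d,\ (2\ln d+4)\dH\}$;

(ii) $pF\le2p'F+2\dH^2\max F$ for $F\ge0$;

(iii) $pF-p'F\le\dH\sqrt{2pF^2+2p'F^2}$ for every $F$.
\end{fact}
\begin{proof}
(i) The range of $\ent$ is $[-\ln d,0]$. On the convex set $\{u\ge0:\|u\|_2\le1\}$, the function
$\sum_iu_i^2\ln u_i^2$ has gradient $(2u_i(1+\ln u_i^2))_i$. Since $v\ln(1/v^2)\le1$ for $v>0$,
we have $u_i\ln(1/u_i^2)\le u_i\ln d+1/\sqrt d$. So the gradient has norm at most $2\ln d+4$.
Part (ii) follows from $p\le2p'+2(\sqrt p-\sqrt{p'})^2$. For (iii), write
$p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and use Cauchy--Schwarz.
\end{proof}

The next fact is a known form of the law of total variance (see, e.g.,
\citealp{schlisselberg2026}).

\begin{fact}\label{fact:var}
Consider a policy $\pi$ in an MDP with transition $p$. Suppose that $U_h,Q_h\in[0,\eps]$ satisfy
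$U_{H+1}=0$, $U_h(s)=\sum_a\pi_h(a|s)Q_h(s,a)$ and $Q_h(x)\le\eps/H+p_{h,x}U_{h+1}$. Let $v_h(x)$
be the variance of $U_{h+1}$ under $p_{h,x}$. Then $\E\sum_hv_h(x_h)\le2\eps^2$ in this MDP.
\end{fact}
\begin{proof}
We have $(p_{h,x}U_{h+1})^2\ge Q_h(x)^2-2\eps^2/H$ and $\E Q_h(x_h)^2\ge\E U_h(s_h)^2$. Hence
$\E v_h(x_h)\le\E U_{h+1}(s_{h+1})^2-\E U_h(s_h)^2+2\eps^2/H$. Sum over $h$.
\end{proof}

\begin{fact}\label{fact:box}
Let $p,p'$ lie in the current box of $x$. Dropping $x$ from the notation,
\[
\|p-\hat P\|\le1,\qquad p\le2\nu,\qquad \nu\le2p+3L/n,\qquad \dH(p,p')^2\le4\kappa .
\]
Moreover, $(uf)^2\le5\kappa\,\|u\|^2\,\nu f^2$ for all vectors $u$ and $f$.
\end{fact}
\begin{proof}
Entrywise, $|p-\hat P|\le\sqrt{L/n}\,(2\sqrt{\hat P}+\sqrt{L/n})\le\sqrt{5\nu L/n}$, which gives
the first claim. The next two follow by squaring $\sqrt p\le\sqrt{\hat P}+\sqrt{L/n}$ and
$\sqrt{\hat P}\le\sqrt p+\sqrt{L/n}$. The fourth follows from
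$|\sqrt p-\sqrt{p'}|\le2\sqrt{L/n}$, and the last is Cauchy--Schwarz.
\end{proof}

\section{Proof of Lemmas~\ref{lem:leader} and~\ref{lem:leader2}}

\begin{proof}
We treat both algorithms at once. Let $M$ be the number of blocks, which is $HSA$ or $SA$. For
Algorithm~\ref{alg:1}, set $\cQ_t=\cQ$ and $\Psi_t=\Psi$.

For Algorithm~\ref{alg:2}, we may draw the successive successors of each $x$ in advance, i.i.d.\
from $P_x$. By Chernoff's bound and $\KL\ge\dH^2$, a given constraint of a given box excludes
$P_x$ with probability at most $2e^{-L}$. The box for $n=1$ is the whole simplex. So $\cE_T$ fails
with probability at most $2S^2AHTe^{-L}=\delta/4$. On $\cE_T$ the sets $\cQ_t$ decrease, and they
contain the true flow of every policy. Let $q^*$ be the true flow of a policy attaining $\opt$.

\emph{Step 1: be the leader.}
Let $F_t(q):=\langle q,g_{1:t-1}\rangle-\Psi_t(q)$. First-order optimality of $q_t$ gives
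$F_t(q)\le F_t(q_t)-D_{\Psi_t}(q,q_t)$ on $\cQ_t$. Hence
$F_t(q)+\langle q,g_t\rangle\le F_t(q_t)+\Lambda_t$. Take $q=q_{t+1}$ for $t<T$ and $q=q^*$ for
$t=T$, and sum:
\[
\langle q^*,g_{1:T}\rangle\le\sum_t\Lambda_t+\Psi_T(q^*)-\Psi_1(q_1)
+\sum_{t<T}(\Psi_t-\Psi_{t+1})(q_{t+1}).
\]
In each block the entropy lies in $[-L,0]$, and the barrier varies by at most $288L^3$. The
quadratic part of \eqref{eq:phi2} lies in $[0,1]$ by Fact~\ref{fact:box}, and it is redefined at
most $\log_2(HT)\le2L$ times. Therefore
$\langle q^*,g_{1:T}\rangle\le\sum_t\Lambda_t+300ML^3$.

\emph{Step 2: the corrections do not hurt true flows.}
Fix $(h,x)$. Let $m_t$, $\mu_t$ and $b_t$ belong to the block that contains $q_h(x,\cdot)$. Let
$f$ be the function used in $g_{t,h}(x,\cdot)$, and let $J$ be the set of steps whose samples
are used there. Thus $J=\{h\}$ or $J=\emptyset$ in Algorithm~\ref{alg:1}, and $J=I(x)$ in
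Algorithm~\ref{alg:2}. Then
\[
\sum_yP_{h,x}(y)\,g_{t,h}(x,y)=\eta r_{t,h}(x)+\frac{b_t+\zeta_t}{m_t},\qquad
\zeta_t:=\sum_{i\in J}\bigl(f(s_{i+1})-P_{h,x}f+P_{h,x}f^2\bigr).
\]
The function $f$ is determined by the past and $r_t$. The event $i\in J$ is decided before
$s_{i+1}$ is drawn, and on this event $s_{i+1}\sim P_{h,x}$. Applying Fact~\ref{fact:mgf}(i) to
$-f(s_{i+1})$ step by step gives $\E_te^{-\zeta_t}\le1$.

Put $\lambda_t:=\mu_t/m_t\in(0,1]$. By Jensen's inequality, $\E_te^{-\lambda_t\zeta_t}\le1$. So
with probability at least $1-Te^{-L}$ we have $\sum_{t=\tau}^T\lambda_t\zeta_t\ge-L$ for all
$\tau\in[T]$. In that case
\[
\sum_t\frac{\zeta_t}{m_t}
=\sum_\tau\Bigl(\frac1{\mu_\tau}-\frac1{\mu_{\tau-1}}\Bigr)\sum_{t=\tau}^T\lambda_t\zeta_t
\ge-L\sum_\tau\Bigl(\frac1{\mu_\tau}-\frac1{\mu_{\tau-1}}\Bigr)=-\sum_\tau\frac{b_\tau}{m_\tau},
\]
because $m_\tau=\mu_\tau$ whenever $\mu_\tau<\mu_{\tau-1}$. With probability at least
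$1-HSATe^{-L}\ge1-\delta/8$, this holds for all $(h,x)$. This event does not involve the
comparator. Multiplying by $q^*_h(x)\ge0$ and summing gives
$\langle q^*,g_{1:T}\rangle\ge\eta\,\opt$, even though $q^*$ is chosen in hindsight.
\end{proof}

\section{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
Let $\rho:=|z'|/|z|$, $c:=36L^2$ and $\omega:=(\rho-1)^2/\max\{1,\rho\}$. Write
$D_\phi=D_\phi(p',p)$. The point $z+\tau(z'-z)$ has mass $|z|(1+\tau(\rho-1))$ and normalization
$p+\frac{\tau\rho}{1+\tau(\rho-1)}(p'-p)$. Differentiating at $\tau=0$ gives
\[
D_\psi(z',z)=4c\,(\rho-1-\ln\rho)+\rho D_\phi+(1-\rho)\bigl(\phi(p')-\phi(p)\bigr).
\]
We may assume that $D_\phi<\infty$. We have $\rho-1-\ln\rho=\int_1^\rho\frac{v-1}v\,dv\ge\omega/2$.
If $\rho\ge1/2$, then by \eqref{eq:lip} the last term has absolute value at most
\[
|1-\rho|\sqrt{cD_\phi}\le\frac\rho2D_\phi+\frac{c(\rho-1)^2}{2\rho}\le\frac\rho2D_\phi+c\,\omega .
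\]
If $\rho<1/2$, its absolute value is at most $6L(1-\rho)\le12L\omega\le c\,\omega$. In both cases
\begin{equation}\label{eq:Dlow}
D_\psi(z',z)\ge\frac\rho2D_\phi+c\,\omega\ge0 .
\end{equation}

Now put $u:=\sigma+pG+b$. By the assumption on $G$,
\[
\langle z'-z,G+b\rangle/|z|=\rho(p'-p)G+(\rho-1)(pG+b)\le\frac\rho2D_\phi+\sigma+(\rho-1)u .
\]
We claim that $(\rho-1)u\le c\,\omega+u^2/(2c)$. For $\rho\le2$ this follows from
$\omega\ge(\rho-1)^2/2$. For $\rho>2$ it follows from $\omega\ge(\rho-1)/2$ and
$u\le2+L\le c/2$. Finally, $u^2/(2c)\le3(2\sigma+Lb)/(72L^2)\le\sigma+b$. Together with
\eqref{eq:Dlow}, this proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:onestep}}

\begin{proof}
\emph{Step 1: the cost of a block.}
Fix a block $(h,x)$, with $m,p,b,\Delta,f$ as in Algorithm~\ref{alg:1}. On $\cS\cup\{\bot\}$,
define $\Gamma:=\I[x_h=x]\,\Gamma_f(s_{h+1},\cdot)$ and $G:=\eta m\,r_{t,h}(x)+\Gamma$. Then
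$g_{t,h}(x,y)=(G(y)+b)/m$ for $y\in\cS$.

Since $m\le2$ and $|f|\le1.32\eps$, we have $|G|\le5\eps$. By Fact~\ref{fact:mgf}(iii),
Lemma~\ref{lem:stable} applies with $\sigma=2pG^2$. All flows have the same $\bot$ entry. So for
any $q\in\cQ$, this block contributes at most
\[
4pG^2+b\le8\eta^2m^2+8p\Gamma^2+b
\]
to $\langle q-q_t,g_t\rangle-D_\Psi(q,q_t)$.

The function $\Delta$ is smallest at $\bot$, and $v\mapsto v-32v^2$ is increasing on
$[-\eps,\eps]$. Hence $\Gamma(\bot)\ge0$, and the block contributes at most
$\eta q_{t,h}(x)r_{t,h}(x)+b+p\Gamma$ to $\langle q_t,g_t\rangle$. Also
$\sum_{h,x}m^2\le2H+2HSA\gamma^2\le4H$. Summing over blocks,
\begin{equation}\label{eq:Lam}
\Lambda_t\le\eta\langle q_t,r_t\rangle+32\eps^2+2B_t+\sum_h\bigl(p\Gamma+8p\Gamma^2\bigr),
\end{equation}
where the $h$-th summand belongs to the block $(h,x_h)$.

\emph{Step 2: cancellation.}
Let $v=v_h(x):=p\Delta^2$. Since $|\Delta|\le1/100$, both $f^2$ and $(f-f^2)^2$ are at most
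$2\Delta^2$. Also $pf=-32v$. At a visited block this gives
\[
p\Gamma\le\Delta(s_{h+1})-32\Delta(s_{h+1})^2+34v,\qquad
p\Gamma^2\le4\Delta(s_{h+1})^2+4v .
\]
So $p\Gamma+8p\Gamma^2\le\Delta(s_{h+1})+66v$, which is \eqref{eq:key}. As $U_{H+1}=0$,
\begin{equation}\label{eq:tel}
\sum_h\bigl(p\Gamma+8p\Gamma^2\bigr)\le-U_1(s_1)+\eta V^{\pi_t}(r_t)+\xi_t .
\end{equation}

\emph{Step 3: the value of the model.}
Run $\pi_t$ in the MDP on $\cS\cup\{\bot\}$ whose transition at $(h,x)$ is the vector $p$ of that
block. Let $\tilde q_h(x)$ be the resulting occupancy measure. Since
$q_{t,h}(x)p(y)\le q_{t,h}(x,y)$, induction on $h$ gives $\tilde q_h(x)\le q_{t,h}(x)$. So the
probability of ever reaching $\bot$ is at most $\sum_{h,x}q_{t,h}(x)\gamma/m\le HSA\gamma=1/T$.
It follows that $\sum_x(q_{t,h}(x)-\tilde q_h(x))\le1/T$ for every $h$.

The recursion for $U$ gives $U_1(s_1)=\langle\tilde q,\eta r_t-66v\rangle$. Fact~\ref{fact:var},
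with $Q_h=0$ at $\bot$, gives $\langle\tilde q,v\rangle\le2\eps^2$. Therefore
$\eta\langle q_t,r_t\rangle-U_1(s_1)\le\eps/T+132\eps^2$. Combine this with \eqref{eq:Lam} and
\eqref{eq:tel}.
\end{proof}

\section{Proof of Lemma~\ref{lem:path}}

\begin{proof}
Fix $x$ and drop it from the notation.

\emph{Step 1: the function \eqref{eq:phi2} satisfies \eqref{eq:lip}.}
The term $w_h\|p_h-\hat P\|^2$ equals $\|u\|^2/w_h$, where $u=w_h(p_h-\hat P)$ and $w_h$ are linear
in the normalized block. It is therefore convex. Differentiating gives
\[
D_\phi=\KL(w',w)+\sum_hw_h'\|p_h'-p_h\|^2 ,
\]
where both sides are infinite if $w_h=0<w'_h$ for some $h$. By Fact~\ref{fact:box},
$\|p_h-\hat P\|$ and $\|p'_h-\hat P\|$ are at most $1$. So the quadratic parts of $\phi$ at the two
points differ by at most
\[
2\sum_hw_h'\|p_h'-p_h\|+\tfrac12\|w'-w\|_1\le3\sqrt{D_\phi}.
\]
By Fact~\ref{fact:hel}(i), the two values of $\phi$ differ by at most
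$\min\{L+1,(2L+7)\sqrt{D_\phi}\}$. This implies \eqref{eq:lip}.

\emph{Step 2: the cost of a block.}
Let $k:=|I(x)|$, so that $k\le H$ and $k\kappa\le1$. Let $v_h:=p_hf_h^2$, which is at most
$\min\{\eps^2,2\theta_h\}$. We have $g_{t,h}(x,y)=(G_h(y)+b)/m$, where
\[
G_h(y):=\eta m\,r_{t,h}+R_h-k\,(f_h-f_h^2)(y).
\]
Let $G$ be zero on the $\bot$ entry. Define $\alpha_0=e_0=0$ and
\[
\alpha_h:=p_hG_h=\eta m\,r_{t,h}+R_h+kv_h,\qquad e_h:=5k\theta_h .
\]
If $k\ge1$, then $\kappa\le1$ and $\theta_h\le(1+\kappa)\eps^2\le2\eps^2$. Since $\eta m\le2\eps$
and $\eps\le1/(100H)$, we get $|\alpha_h|+e_h\le2\eps+H\eps+11H\eps^2\le1/20$.

Fact~\ref{fact:box}, $(f_h-f_h^2)^2\le2f_h^2$ and $k\kappa\le1$ give
\[
(p_h'-p_h)G_h\le\|p_h'-p_h\|\sqrt{10\kappa k^2\theta_h}\le\tfrac12\|p_h'-p_h\|^2+e_h .
\]
Using Fact~\ref{fact:mgf}(iii) for the weights, we obtain
\begin{align*}
\sum_h\bigl(w_h'p_h'-w_hp_h\bigr)G_h
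&\le(w'-w)(\alpha+e)+we+\tfrac12\sum_hw_h'\|p_h'-p_h\|^2\\
&\le\tfrac12D_\phi+2w(\alpha+e)^2+we\ \le\ \tfrac12D_\phi+\sigma,
\end{align*}
where $\sigma:=4w\alpha^2+2we$. As $(w\alpha)^2\le\sigma\le1$, Lemma~\ref{lem:stable} applies.
Next, $3k^2v_h^2\le6H\eps^2k\theta_h\le k\theta_h$, so
$\alpha_h^2\le3\eta^2m^2+3R_h^2+k\theta_h$. Hence the block contributes at most
\[
2\sigma+b\le24\eta^2m^2+24\sum_hw_hR_h^2+28k\bar\theta+b
\]
to $\langle q-q_t,g_t\rangle-D_{\Psi_t}(q,q_t)$. Its contribution to $\langle q_t,g_t\rangle$ is at
most
\[
w\alpha+b\le\eta\sum_hq_{t,h}(x)r_{t,h}(x)+\bar R+2k\bar\theta+b .
\]
Sum over $x$ and use $\sum_xm(x)^2\le(H+1)^2\le4H^2$ to get the bound on $\Lambda_t$. The other
two claims follow from $|X|\le H\eps$, $W\le H^2\eps^2$ and $Z\le2H\eps^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
Write $\E=\E_t$ and $u=u_t>0$. Let $\E'$ be the expectation over a trajectory of $\pi_t$ in the
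model $p$. Under $\E'$, the pair $x_h$ has law $q_{t,h}$. Let $u':=\E'\min\{1,K_H\}$, and let $\dH$
be the Hellinger distance between the two laws of the trajectory. On $\cE_t$,
Fact~\ref{fact:box} applies to both $P_x$ and $p_{h,x}$.

\emph{Step 1: $\dH^2$ and $u'$ are $O(u)$.}
This is a truncated form of the subadditivity of Hellinger distance (compare
\citealp{foster2021}). Let
\[
\ell_i:=\prod_{j<i}\sqrt{\frac{p_{j,x_j}(s_{j+1})}{P_{x_j}(s_{j+1})}},\qquad
\chi_i:=\I[K_{i-1}\le1<K_i]+2\kappa(x_i)\I[K_i\le1].
\]
Then $\dH^2=2(1-\E\ell_{H+1})$ and $\sum_i\chi_i\le3\min\{1,K_H\}$. By Fact~\ref{fact:box},
$\E[\ell_{i+1}\mid x_1,\dots,x_i]\ge\ell_i(1-2\kappa(x_i))$. Hence
\[
\E\bigl[\ell_i\I[K_{i-1}\le1]\bigr]-\E\bigl[\ell_{i+1}\I[K_i\le1]\bigr]\le\E[\ell_i\chi_i].
\]
Sum over $i$, and use Cauchy--Schwarz with $\E[\ell_i^2\chi_i]\le\E'\chi_i$. This gives
$\dH^2\le6\sqrt{uu'}$. By Fact~\ref{fact:hel}(ii), $u'\le2u+2\dH^2\le2u+12\sqrt{uu'}$. Therefore
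\begin{equation}\label{eq:hel}
u'\le169u,\qquad \dH^2\le78u .
\end{equation}

\emph{Step 2: second moments.}
Suppose that functions $F_x$ and numbers $\vartheta(x)$, fixed before the episode, satisfy
\begin{equation}\label{eq:cond}
P_xF_x^2\le2\vartheta(x),\qquad (P_xF_x)^2\le20\kappa(x)\vartheta(x).
\end{equation}
Split $\sum_{i\in I}F_{x_i}(s_{i+1})$ into a martingale and the drift
$\sum_{i\in I}P_{x_i}F_{x_i}$. The martingale has second moment at most
$2\E\sum_{i\in I}\vartheta(x_i)$. Since $\sum_{i\in I}\kappa(x_i)\le1$, Cauchy--Schwarz bounds the
squared drift by $20\sum_{i\in I}\vartheta(x_i)$. Thus
\[
\E\Bigl(\sum_{i\in I}F_{x_i}(s_{i+1})\Bigr)^2\le44\,\E\sum_{i\in I}\vartheta(x_i).
\]
Let $\beta_h(x):=P_xf_{h,x}=(P_x-p_{h,x})f_{h,x}$. Since $\|P_x-p_{h,x}\|_x\le2$,
Fact~\ref{fact:box} shows that $(f_{h,x},\theta_h(x))$ satisfies \eqref{eq:cond}. By Jensen's
inequality, so does $(\bar f_x,\bar\theta(x))$. The choice $F_x=\bar f_x$ gives $\E X^2\le44\E Z$.
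Taking $F_x=f_{h,x}$ at a single pair and zero elsewhere, and summing with the weights $w_h(x)$,
gives $\E W\le44\E Z$. With the ranges in Lemma~\ref{lem:path},
\[
\E[Y_t+Y_t^2]\le\E\bigl[X+2X^2+2(24W+30Z)\bigr]\le\E X+O(\E Z).
\]

Let $v_h(x):=p_{h,x}f_{h,x}^2$. Fact~\ref{fact:box} gives $\theta_h\le2v_h+3\kappa\eps^2$, so
$Z\le2\sum_{i=1}^H\bar v(x_i)+3\eps^2$. The sum $\sum_i\bar v(x_i)$ is at most $H\eps^2$. By
Fact~\ref{fact:var},
\[
\E'\sum_{i=1}^H\bar v(x_i)=\sum_x(m(x)-\gamma)\bar v(x)\le\sum_{h,x}q_{t,h}(x)v_h(x)\le2\eps^2 .
\]
Fact~\ref{fact:hel}(ii) and \eqref{eq:hel} now give $\E Z=O(\eps^2+H\eps^2u)$.

\emph{Step 3: the bias of pooling.}
The Bellman equation for $U$ gives
$\E\beta_i(x_i)=\E[U_{i+1}(s_{i+1})-U_i(s_i)+\eta r_{t,i}(x_i)]$. Also
$U_1(s_1)=\eta\langle q_t,r_t\rangle$ and $\E X=\E\sum_{i\in I}\bar\beta(x_i)$. Hence
\begin{equation}\label{eq:biasid}
\eta\langle q_t,r_t\rangle+\E X-\eta V^{\pi_t}(r_t)
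=\E\Bigl[\sum_{i\in I}\bar\beta(x_i)-\sum_{i=1}^H\beta_i(x_i)\Bigr].
\end{equation}
Since $0\le U_{h+1}\le\eps$, we have
$|\beta_h(x)|\le\frac\eps2\|P_x-p_{h,x}\|_1\le\eps\min\{1,2\sqrt{\kappa(x)}\}$. The same bound
holds for $\bar\beta(x)$.

Let $F:=\sum_{i\in I}(\bar\beta(x_i)-\beta_i(x_i))$. The event $I\ne[H]$ has probability at most
$u$ under the true law and at most $u'$ under the model. So \eqref{eq:biasid} is at most
$\E F+\eps Hu$. Under the model, the untruncated sum almost cancels:
\[
\E'\sum_{i=1}^H\bigl(\bar\beta(x_i)-\beta_i(x_i)\bigr)
=\sum_x(m(x)-\gamma)\bar\beta(x)-\sum_xm(x)\bar\beta(x)\le\gamma SA\eps\le\eps/T .
\]
Thus $\E'F\le\eps/T+2\eps Hu'$. By Cauchy--Schwarz, $F^2\le16\eps^2H\min\{1,K_H\}$. So
Fact~\ref{fact:hel}(iii) and \eqref{eq:hel} give
\[
\E F-\E'F\le\dH\sqrt{32\eps^2H(u+u')}=O(\eps\sqrt H\,u).
\]
Therefore \eqref{eq:biasid} is at most $\eps/T+O(\eps Hu)$. Adding the bound of Step~2 completes
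the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}

\begin{proof}
Let $\hat u_t$ be the realized value of $\min\{1,K_H\}$ in episode $t$, and let $c_t(x)$ be the
number of visits to $x$ in that episode. Then
\[
\hat u_t\le SL\sum_x\min\{1,c_t(x)/n_t(x)\}.
\]
Fix $x$ and a power of two $n$. The episodes with $n_t(x)=n$, apart from the last one, contain
fewer than $2n$ visits to $x$ in total. So the episodes with $n_t(x)=n$ contribute at most $3$ to
$\sum_t\min\{1,c_t(x)/n_t(x)\}$. There are at most $2L$ values of $n$, and hence
$\sum_t\hat u_t\le6S^2AL^2$. Fact~\ref{fact:mgf}(ii), applied to $-\hat u_t/2$, shows that with
probability at least $1-e^{-L}$,
\[
\sum_tu_t\le2\sum_t\hat u_t+4L\le14S^2AL^2 .
\]

The event $\cE_t$ is decided before episode $t$, so Fact~\ref{fact:mgf}(ii) also applies to
$Y_t\I[\cE_t]$. These two bounds and Lemma~\ref{lem:leader2} hold together with probability at
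least $1-\delta/2-2e^{-L}\ge1-\delta$. On that event every $\cE_t$ holds.
Lemmas~\ref{lem:leader2}--\ref{lem:bias} and \eqref{eq:bsum} then give
\begin{align*}
\eta\,\opt&\le\sum_t\Bigl(\eta\langle q_t,r_t\rangle+\E_t[Y_t+Y_t^2]\Bigr)+O(SAL^3+\eps^2T)\\
&\le\eta\,\algo+O\bigl(SAL^3+\eps^2T+\eps HS^2AL^2\bigr).
\end{align*}
Divide by $\eta=\eps/H$. Since $\eps\le\sqrt{SAL^3/T}$ and $1/\eps\le100H+\sqrt{T/(SAL^3)}$,
\[
\Reg(T)=O\Bigl(H\sqrt{SATL^3}+H^2SAL^3+H^2S^2AL^2\Bigr).\qedhere
\]
\end{proof}

\end{document}
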